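# Worst-case fictitious play in stochastic games

Claude

*Autonomous unpublished manuscript*

**Abstract** We examine how far from equilibrium the fictitious play process of Schoenmakers, Flesch and Thuijsman can stay in irreducible two-player stochastic games with limiting average rewards and payoffs in $[0,1]$. In bimatrix games, what a player can gain by deviating from the action frequencies is asymptotically at most $\frac12$. For every $\varepsilon>0$ we construct a $2\times2\times2$ stochastic game, with specified initial actions, in which the frequencies eventually always give both players at most $\varepsilon$, although each can guarantee $1-\varepsilon$. The game has a unique stationary equilibrium and is dominance solvable in pure stationary strategies. For single-controller games with state independent transitions, $k$ states and arbitrary finite action sets, we determine the best possible asymptotic bound on the gain from deviating. It equals $(64+7\sqrt7)/108$ for $k=2$ and $1-\frac{4}{9k}+o(\frac1k)$ for large $k$.

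**Keywords** Stochastic games · Fictitious play · Approximate equilibria · Dominance solvability

## 1 Introduction

In a bimatrix game two players independently choose actions from finite sets and receive payoffs that depend on both choices. Throughout this paper all payoffs lie in $[0,1]$. In the *fictitious play process* the players start with a pair of pure actions. At every later stage each plays a pure best reply against the frequencies of the opponent's past actions. A player's *regret* at stage $n$ is the most that this player can gain by deviating from the pair of frequencies at stage $n$.

The process goes back to Brown (1951) and Robinson (1951). Shapley (1964) showed that it need not converge. Nevertheless it has the following properties in bimatrix games.

1. The regrets at stage $n$ are at most $\frac12+\frac1{2n}$ (Conitzer 2009). Goldberg et al. (2013) constructed finite games in which both regrets stay arbitrarily close to $\frac12$ forever.
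2. If iterated elimination of strictly dominated actions leaves a single pair, then the process converges to it (Milgrom and Roberts 1991).
3. Once a strict equilibrium is played, it is played forever (cf. Fudenberg and Levine 1998).

A two-player *stochastic game* has finitely many states, in each of which both players have finitely many actions. The state and the chosen actions determine the payoffs and the distribution of the next state. A stationary strategy specifies a mixed action for each state. We only consider *irreducible* games, in which every pair $(f,g)$ of stationary strategies induces an irreducible Markov chain. The limiting average reward $\gamma_i(f,g)$ of player $i$ is then the expected payoff under the invariant distribution of this chain. The game is a *single-controller* game if the transitions do not depend on player 2's actions. Such a game has *state independent transitions* if player 1 has the same actions in all states and the transitions depend on her action only. A $2\times2\times2$ game has two players, two states, and two actions per player and state.

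Schoenmakers et al. (2007) extended fictitious play to stochastic games as follows. Given pure stationary strategies $a(1),\dots,a(n)$ and $b(1),\dots,b(n)$, form the averages

$$f(n)=\frac1n\sum_{l=1}^n a(l),\qquad g(n)=\frac1n\sum_{l=1}^n b(l)$$

state by state. Then choose pure stationary best replies $a(n+1)$ against $g(n)$ and $b(n+1)$ against $f(n)$. Their process starts with the first action in each state, so specifying $a(1)$ and $b(1)$ amounts to ordering the actions. The regret of player 1 is

$$\rho_1(n)=\max_f\gamma_1(f,g(n))-\gamma_1(f(n),g(n)),$$

and $\rho_2(n)$ is defined analogously.

They proved that this process can fail to converge in an irreducible $2\times2\times2$ single-controller game with state independent transitions. Convergence results are known for other extensions, which use auxiliary games with continuation payoffs (Vrieze and Tijs 1982; Sayin et al. 2022a,b; Baudin and Laraki 2022). It is also well known that averaging state by state differs from mixing entire strategies. Heinrich et al. (2015) correct for this difference in extensive form games.

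In this paper we determine how large the failure found by Schoenmakers et al. can be. In $2\times2\times2$ games both regrets can stay arbitrarily close to 1, and a single example violates all three properties above (Theorem 1). With a single controller, her regret can still stay arbitrarily close to 1 (Theorem 2). If the transitions are also state independent, as in their example, then an asymptotic bound below 1 holds. We find the best such bound for every number of states (Theorem 3). Its one-state case is the constant $\frac12$ of Conitzer and Goldberg et al., whose arguments are the starting points of our proof.

## 2 The examples

Let $\theta>0$ be small. To exclude ties we take $\theta$ transcendental. Put

$$\eta=\theta^5,\qquad \lambda=\theta^{20},\qquad c=1-3\theta,\qquad \sigma=\theta\lambda/c .$$

**Example 1** In each of two states player 1 chooses $a\in\{0,1\}$ and player 2 chooses $b\in\{0,1\}$.

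| | state 1 | state 2 |
|---|---|---|
| payoff to player 1 | $c+\theta(2b+\eta)$ | $ca+\theta b$ |
| payoff to player 2 | $c+2\theta^2\big((1-2\theta)a+\theta\big)$ | $cb+2\theta^2a$ |
| probability of changing state | $\sigma(\eta+2\eta a+\frac12b)+\frac12ab$ | $\sigma\eta+\lambda(1-a)(1-b)$ |

Action 0 may be read as a vote for state 1, and action 1 as a vote for state 2. Apart from the terms in $\sigma$, the state can change only if both players vote to leave. We write stationary strategies as $f=(f_1,f_2)$ and $g=(g_1,g_2)$, listing the probabilities of action 1 in the two states. The pure stationary strategies are

$$A=(0,0),\qquad B=(0,1),\qquad C=(1,1),\qquad D=(1,0).$$

The process starts with $a(1)=A$ and $b(1)=D$.

**Theorem 1** *For sufficiently small $\theta$, Example 1 has the following properties.*

*(a) By playing $B$, either player receives at least $1-3\theta$ at every stage, whatever the opponent does.*

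*(b) The pair $(B,C)$ is the unique stationary equilibrium, and it is strict among stationary strategies. It is the only pair that survives iterated strict dominance in the $4\times4$ game of pure stationary strategies.*

*(c) The fictitious play process is unique and does not converge. It plays $(B,C)$ and abandons it infinitely often. For all large $n$,*

$$\gamma_1(f(n),g(n))\le5\theta\quad\text{and}\quad\gamma_2(f(n),g(n))\le5\theta .$$

*Hence both regrets are at least $1-8\theta$ for all large $n$.*

The proof shows that both players keep returning to $C$, which votes to leave state 1, while they mostly play $A$, which votes to leave state 2. The averages inherit both votes and perform like the strictly dominated strategy $D$.

**Example 2** Keep the actions, the initial strategies and player 1's payoffs of Example 1. The probability of changing state is now $\sigma\eta+\frac12a$ in state 1 and $\sigma\eta+\lambda(1-a)$ in state 2. Player 2 receives $ab+\theta^2(1-b)$ in state 1 and $ab+\theta(1-b)$ in state 2.

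**Theorem 2** *For sufficiently small $\theta$, the fictitious play process in the single-controller game of Example 2 is unique, and $\rho_1(n)\ge1-8\theta$ for all large $n$.*

For state independent transitions the answer is given by the numbers

$$w_k=\min\Big\{\frac12\sum_{s=1}^k(t_s-t_{s-1})(t_s^2-t_{s-1}^2):\ 0=t_0\le t_1\le\dots\le t_k=1\Big\}. \tag{1}$$

Clearly $w_1=\frac12$. For $k=2$ the minimum is attained at $t_1=(1+\sqrt7)/6$, which gives

$$1-w_2=\frac{64+7\sqrt7}{108}=0.7640\ldots$$

Applying the Cauchy–Schwarz inequality twice shows that the expression in (1) is at least $\sum_s\big(\int_{t_{s-1}}^{t_s}\sqrt t\,dt\big)^2\ge\frac4{9k}$. Together with the choice $t_s=(s/k)^{2/3}$, this yields $kw_k\to\frac49$.

**Theorem 3** *Consider irreducible single-controller games with state independent transitions, $k$ states and payoffs in $[0,1]$.*

*(a) In every such game, every fictitious play process satisfies, for all $n$,*

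$$\rho_1(n)\le1-w_k+\frac1{2n},\qquad \rho_2(n)\le\frac12+\frac1{2n}.$$

*(b) For every $\varepsilon>0$ there is such a game in which $\limsup_n\rho_1(n)\ge1-w_k-\varepsilon$.*

*(c) For every $\varepsilon>0$ there is such a game in which $\liminf_n\rho_1(n)\ge1-\frac1{2k}-\varepsilon$.*

*In (b) and (c) the process starts with the first action in each state, ties may be broken arbitrarily, and moreover $\liminf_n\rho_2(n)\ge\frac12-\varepsilon$.*

The games for (b) and (c) have the following form.

**Example 3** Let $\delta>0$ be small and transcendental, let $L=\lceil\delta^{-2}\rceil$, and let $N>3L$ be an integer. Define $M:\mathbb Z_N\to[0,1]$ by

$$M(0)=1-\delta^2,\qquad M(d)=1-\delta^3d\ \ (1\le d\le2L),\qquad M(d)=0\ \ (2L<d<N).$$

Let $J_1,\dots,J_k$ be disjoint subsets of $\mathbb Z_N$, to be chosen later. Player 1 chooses a number $i\in\mathbb Z_N$ and a *destination* $t\in\{1,\dots,k\}$. Player 2 chooses a number $j\in\mathbb Z_N$. In state $s$ their respective payoffs are

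$$\big(\delta+(1-2\delta)\mathbf 1_{\{t=s\}}\big)M(i-j)+\delta\,\mathbf 1_{\{j\in J_s\}}\qquad\text{and}\qquad M(j-i).$$

With probability $1-\delta^4$ play moves to $t$, and otherwise it moves to a uniformly drawn state. The process starts with $i=t=j=1$ in all states.

## 3 The proofs

Against a stationary strategy a player faces an irreducible Markov decision problem, say with payoffs $r_s(a)$ and transition vectors $p_s(a)$. The optimality equation

$$v+h_s=\max_a\big[r_s(a)+p_s(a)\cdot h\big]\quad\text{for all }s \tag{2}$$

has a solution, and in every solution $v$ is the optimal limiting average reward (Puterman 1994, Chap. 8). Since invariant distributions are strictly positive, a stationary strategy is optimal if and only if it uses only maximizers of (2) in every state.

### 3.1 The $2\times2\times2$ games

We start with the best reply structure of Example 1. Define

$$u=g_2-2g_1,\qquad \Phi=(1-g_2)(u-\eta)+2\eta+\tfrac12g_1,$$

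$$z=f_2-(1-2\theta)f_1-\theta,\qquad \Psi=(1-f_2)z+\theta^4(1+f_1).$$

We say that a quantity *governs* a choice if action 1 is required when it is positive, action 0 is required when it is negative, and both are allowed when it is zero.

**Lemma 1** *Player 1's best replies in states 1 and 2 are governed by $u-\eta$ and $\Phi$, respectively. Those of player 2 are governed by $z$ and $\Psi$.*

*Proof* Each player faces a problem of the following form. State 1 pays $c+e_1$, and actions 0 and 1 leave it with probabilities $p_0$ and $p_1$, where $0<p_0<p_1$. In state 2, action 1 pays $c+e_2$ and leaves with probability $q_0>0$, while action 0 pays $e_2$ and leaves with probability $q_0+d$, where $d\ge0$. With $\Delta=e_2-e_1$ and $x=h_2-h_1$, equation (2) gives

$$\Delta=\max(p_0x,p_1x)+q_0x-\max(0,-c-dx).$$

The right-hand side is strictly increasing in $x$ and vanishes at $x=0$. Hence $\Delta$ governs state 1.

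State 2 is governed by $c+dx$. If $d>0$, the right-hand side equals $-c(p_0+q_0)/d$ at $x=-c/d$, so state 2 is also governed by

$$d\Delta+c(p_0+q_0). \tag{3}$$

This is clearly true for $d=0$ as well. For player 1 we have $\Delta=\theta(u-\eta)$, and (3) equals $\theta\lambda\Phi$. For player 2 we have $\Delta=2\theta^2z$, and (3) equals $2\theta^2\lambda\Psi$. □

Notice that $u\ge\eta$ implies $\Phi>0$, and that $z\ge0$ implies $\Psi>0$. Apart from ties, the best replies are therefore as follows.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| player 1 | $\Phi<0$ | $\Phi>0,\ u<\eta$ | $u>\eta$ |
| player 2 | $\Psi<0$ | $\Psi>0,\ z<0$ | $z>0$ |

Since frequencies are rational and $\theta$ is transcendental, the only possible tie in the process is $z=0$ at $f=(\frac12,\frac12)$. We will see that this point is never reached.

Like Schoenmakers et al. (2007), we analyze the process in *runs*, that is, intervals of stages on which $(a(n),b(n))$ is constant. All quantities are evaluated at the current frequencies.

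**Definition 1** A stage $n$ is a *starting stage* if

$$n\ge1/\eta,\qquad f_1\le f_2\le\tfrac12\theta,\qquad 0<g_1\le3\eta,\qquad g_2\le\tfrac54g_1,\qquad\Phi>0.$$

In this subsection the constants in $O(\cdot)$ are absolute, and $x\approx y$ means $x=(1+O(\theta))y$. Definition 1 contains only explicit constants, so errors do not accumulate from one cycle to the next.

**Lemma 2** *A starting stage $m$ is followed by the eight runs*

$$(B,A),\ (B,B),\ (C,B),\ (C,C),\ (B,C),\ (A,C),\ (A,B),\ (A,A).$$

*The last one ends at a starting stage $m'\approx m/(2\theta^3)$. The run $(C,C)$ has length $\approx\theta^3m$. Throughout the cycle $f_2\le3\theta$ and $g_2\le\theta$, and at some stage $f_2\ge\frac34\theta$.*

*Proof* We use three observations.

(i) When player 1 plays $A$, $B$ or $C$, the quantity $Z=nz$ changes by $-\theta$, $1-\theta$ or $\theta$, respectively. When player 2 plays $A$, $B$ or $C$, the quantity $U=nu$ changes by $0$, $1$ or $-1$, respectively.

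(ii) $\Psi$ has the sign of $z+W$, where $W=\theta^4(1+f_1)/(1-f_2)$. For $f_1\le f_2\le3\theta$ we have $W\approx\theta^4$. When player 1 plays $B$ or $C$, both $Z$ and $nW$ increase, so $\Psi>0$ persists. When she plays $A$, neither $z$ nor $W$ increases, because $f$ shrinks proportionally and $f_1\le f_2$. So $\Psi<0$ persists.

(iii) We have

$$\Phi=\eta+g_2-\tfrac32g_1+g_2(\eta-u). \tag{4}$$

On $[0,\theta]^2$ its gradient is $(-\frac32,1)+O(\theta)$. There $\Phi$ increases when player 2 plays $B$ and decreases when he plays $C$. It increases when he plays $A$, provided that $g_1>0$ and $g_2\le\frac54g_1$.

We now follow the runs. Rounding a length to an integer costs at most $1\le\theta^5m$.

*Run $(B,A)$.* At stage $m$ we have $u<0<\Phi$ and $z\le-\frac12\theta$, so the best replies are $B$ and $A$. The vector $g$ shrinks proportionally, so $u<0<\Phi$ persists. While $\Psi<0$ we have $z<0$ and $f_1\le\frac12\theta$, hence $f_2<\frac32\theta$. Therefore $\Psi$ turns positive within $O(\theta m)$ stages. One stage changes $z$ by at most $\eta$, so at that moment $Z\approx-\theta^4m$ and $\frac34\theta\le f_2\le2\theta$.

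*Run $(B,B)$.* Both $\Phi$ and $\Psi$ stay positive. Initially $U\ge-6\eta m$, so $u$ exceeds $\eta$ within $O(\theta^5m)$ stages. Meanwhile $Z\approx-\theta^4m$ remains negative.

*Run $(C,B)$.* Here $u$ increases and $\Psi$ stays positive. The run ends when $Z$ turns positive, which takes $\approx\theta^3m$ stages. Then $U\approx\theta^3m$.

*Run $(C,C)$.* Here $Z$ increases, and $u$ falls below $\eta$ after $\approx\theta^3m$ stages. At that moment

$$ng_1\approx\theta^3m,\qquad ng_2\approx2\theta^3m,\qquad 0<Z=O(\theta^4m).$$

By (4), $n\Phi\approx\frac12\theta^3m>0$.

*Run $(B,C)$.* Here $Z$ increases and $u$ decreases. As long as $g=O(\theta^3)$, equation (4) gives $n\Phi=n(g_2-\frac32g_1)+O(\theta^5m)$, and the main term falls by $\frac12$ per stage. So $\Phi$ turns negative after $\approx\theta^3m$ stages. Then $Z\approx\theta^3m$.

*Run $(A,C)$.* Now $Z$ falls by $\theta$ per stage and turns negative after $\approx\theta^2m$ stages. Meanwhile $g=O(\theta^2)$, so $\Phi$ decreases. At the end $-\theta\le Z<0$, so $|z|\le\theta\eta<W$ and $\Psi>0$.

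*Run $(A,B)$.* The quantity $Z$ keeps falling by $\theta$ per stage, and $\Psi$ turns negative after $\approx\theta^3m$ stages. Throughout this run $g_1\approx g_2\approx\theta^2$, so $\Phi\approx-\frac12\theta^2<0$.

*Run $(A,A)$.* Here $\Psi$ stays negative, while $f$ and $g$ shrink proportionally. Since $g_2\approx g_1$, equation (4) gives $\eta-\Phi\approx\frac12g_1$. Thus $\Phi$ turns positive when $g_1\approx2\eta$. As $ng_1\approx\theta^2m$, this happens at a stage $m'\approx m/(2\theta^3)$. There $f_2=O(\theta^4)$, so $m'$ is a starting stage.

The lengths of the runs show that $f_2\le2\theta+O(\theta^3)$ and $g_2=O(\theta^2)$ throughout. □

*Proof of Theorem 1* Part (a) is immediate from the payoffs.

For (b), let $(f,g)$ be a stationary equilibrium. Since $z\ge0$ implies $\Psi>0$, we have $g_1=0$ or $g_2=1$. In both cases $\Phi>0$, so $f_2=1$. Then $z\ge\theta$, so $g=C$. The unique best reply to $C$ is $B$, and the unique best reply of player 2 to $B$ is $C$. This proves the first statement.

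For either player, $A$ strictly dominates $D$. Indeed, both give the same payoffs in each state, at least $c$ in state 1 and at most $\theta$ in state 2, and $D$ puts strictly more weight on state 2.

After $D$ is removed, $B$ strictly dominates $A$ for player 1. It is her unique best reply to $A$ and to $C$. Against $B$ it induces the same transitions as $A$ and pays $c$ more in state 2. Against her remaining strategies $B$ and $C$, player 2's unique best reply is $C$. Against $C$, hers is $B$.

For (c), notice that from stage 2 onwards $(A,A)$ is played for a while. During this time $f(n)=(0,0)$, $g(n)=(\frac1n,0)$, $\Psi<0$ and $\Phi=\eta-\frac3{2n}$. The first $n>\frac3{2\eta}$ is a starting stage, and Lemma 2 applies from then on. In particular $(B,C)$ is played and abandoned in every cycle. The process does not converge, because $f_2$ is infinitely often at most $\frac12\theta$ and infinitely often at least $\frac34\theta$.

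The cycle that starts at $m$ contains $\approx\theta^3m$ plays of $(C,C)$, and the following cycle ends at a stage $\approx m/(4\theta^6)$. So from the second cycle onwards $f_1,g_1\ge\theta^9$. Under $(f(n),g(n))$, state 1 is then left with probability at least $\frac12\theta^{18}$, and state 2 with probability at most $2\theta^{20}$. Hence state 1 has invariant probability at most $4\theta^2\le\theta$. In state 2 both expected payoffs are at most $4\theta$. Both rewards are therefore at most $5\theta$. □

*Proof of Theorem 2* In the proof of Lemma 1, expression (3) now equals $\theta\lambda(u+\eta)$. So player 1 plays $A$ if $u<-\eta$, $B$ if $-\eta<u<\eta$, and $C$ if $u>\eta$. Player 2's choices are governed by $f_1-\theta^2$ and $f_2-\theta$. There are no ties.

This time call $m$ a starting stage if

$$m\ge1/\eta,\qquad f_1\le\theta^3,\qquad f_2\le\tfrac12\theta,\qquad-\eta<u<0.$$

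Initially $f=(0,0)$ and $u=-2/n$, so the first $n>2/\eta$ is a starting stage. We claim that each starting stage $m$ is followed by these runs.

| run | ends when | length |
|---|---|---|
| $(B,A)$ | $f_2>\theta$ | $O(\theta m)$ |
| $(B,B)$ | $u>\eta$ | $O(\eta m)$ |
| $(C,B)$ | $f_1>\theta^2$ | $\approx\theta^2m$ |
| $(C,C)$ | $u<\eta$ | $\approx\theta^2m$ |
| $(B,C)$ | $u<-\eta$ | $O(\eta m)$ |
| $(A,C)$ | $f_2<\theta$ | $O(\theta m)$ |
| $(A,D)$ | $f_1<\theta^2$ | $\approx m$ |
| $(A,A)$ | $u>-\eta$ | $\approx2m/\eta$ |

In the first five runs $f_2$ increases. The quantity $U=nu$ is constant in the first run, rises by 1 per stage in the next two, and falls by 1 per stage in the fourth and fifth. One such stage changes $u$ by less than $2\eta$, so the interval $(-\eta,\eta)$ is not skipped. This gives the first five rows, with $f_1\approx2\theta^2$ and $f_2\approx\theta$ throughout the fifth run.

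From then on $f$ shrinks proportionally. So $f_2$ crosses its threshold first, and $f_1$ follows at a stage $n\approx2m$. In these two runs $U$ falls by 1 and by 2 per stage, respectively, and reaches $U\approx-2m$. The last run therefore ends at a stage $\approx2m/\eta$. This is a starting stage, with $f_1\approx\theta^7$.

From the second cycle onwards we thus have $f_1\ge\theta^8$ and $f_2\le2\theta$. As before, state 1 has invariant probability at most $\theta$, and player 1's reward is at most $5\theta$. Strategy $B$ guarantees her $1-3\theta$. □

### 3.2 The upper bound

As in Conitzer (2009), we compare each past best reply with the present one. In addition we must account for the states that each past reply leads to.

*Proof of Theorem 3(a)* Fix $n$. Let $r_s(a,b)$ be player 1's payoff in state $s$, and let $p(a)$ be the transition vector of action $a$. For $0\le m\le n$ put

$$R^m_s(a)=\sum_{l=1}^m r_s(a,b_s(l))\in[0,m].$$

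Let $(v^m,h^m)$ solve (2) for these payoffs, with $v^0=0$ and $h^0=0$. Then $a_s(m+1)$ is a maximizer in every state $s$. A best reply against $g(n)$ yields $v^n/n$, and $v^m\ge v^n-(n-m)$.

If $a$ is a maximizer in state $s$, then state independence gives $h^m_s-h^m_t\le R_s^m(a)-R^m_t(a)\le m$ for every $t$. After adding a constant we may therefore assume that $h^m\in[0,m]^k$.

Let $\mu$ be the invariant distribution under $f(n)$, and put $\nu^m=\sum_s\mu_s\,p(a_s(m+1))$. Invariance means that $\mu=\frac1n\sum_{m=0}^{n-1}\nu^m$. Since $\max(\nu_s^m-\mu_s,0)\le\nu_s^m(1-\mu_s)$, we have

$$(\nu^m-\mu)\cdot h^m\le m(1-\nu^m\cdot\mu).$$

Using $R^n\ge R^m$ and (2), we obtain

$$\sum_s\mu_sR^n_s(a_s(m+1))\ \ge\ v^m-(\nu^m-\mu)\cdot h^m\ \ge\ v^n-n+m\,\nu^m\cdot\mu .$$

Summed over $m=0,\dots,n-1$, the left-hand side is $n^2\gamma_1(f(n),g(n))$. Writing $\nu(t)=\nu^{\lfloor nt\rfloor}$ for $0\le t<1$, we get

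$$\rho_1(n)\le1-\frac1{n^2}\sum_{m=0}^{n-1}m\,\nu^m\cdot\mu\le1+\frac1{2n}-\int_0^1t\,\nu(t)\cdot\mu\,dt .$$

Number the states so that $\mu_1\ge\dots\ge\mu_k$. Put $\mu_{k+1}=0$ and $t_s=\mu_1+\dots+\mu_s$. The function $F_s=\nu_1+\dots+\nu_s$ takes values in $[0,1]$ and has integral $t_s$, so $\int_0^1tF_s(t)\,dt\ge\frac12t_s^2$. Summation by parts now gives

$$\int_0^1t\,\nu(t)\cdot\mu\,dt\ \ge\ \frac12\sum_s(\mu_s-\mu_{s+1})t_s^2\ =\ \frac12\sum_s\mu_s(t_s^2-t_{s-1}^2)\ \ge\ w_k .$$

This proves the bound for player 1, without any assumption on the opponent's sequence of actions. Player 2 cannot affect the transitions, so he maximizes his payoff in each state separately. The case $k=1$ bounds his regret in each state by $\frac12+\frac1{2n}$, and $\rho_2(n)$ is the $\mu$-average of these regrets. □

### 3.3 The lower bounds

We turn to Example 3. The numbers $i$ and $j$ serve as a clock. This clock is a variant of the cyclic bimatrix games of Goldberg et al. (2013). From them we take the idea of slowly growing blocks of actions that do well against earlier blocks and badly against later ones.

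**Lemma 3** *For sufficiently small $\delta$, both players choose the same number $i(n)$ in all states at stage $n$, regardless of tie-breaking. There are stages $0=T_0<T_1<\cdots$ such that $i(n)=q \bmod N$ on the $q$-th block $T_{q-1}<n\le T_q$, and*

$$\delta-2\delta^3\le\frac{T_q-T_{q-1}}{T_q}\le\delta+2\delta^3+\frac1{T_q}. \tag{5}$$

*Moreover, $V_i(n)=\sum_{l\le n}M(i-i(l))$ satisfies $\max_iV_i(n)\ge(1-2\delta)n$.*

*Proof* We use induction on the stage. Suppose that $n$ lies in block $q$ and that the earlier blocks satisfy (5). The numbers do not affect the transitions, and $M$ enters both payoffs with a positive coefficient. By (2), both players must therefore choose a maximizer of $V_i(n)$ in every state at stage $n+1$.

Call a stage *old* if it lies in a block with index at most $q-L$. There are at most $(1-\frac12\delta)^{L-1}n\le\delta^5n$ old stages. Every other stage up to $n$ lies in a block $q-e$ with $0\le e<L$. For $0\le d\le L$ such a stage contributes

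$$1-\delta^3(d+e)-\delta^2\mathbf 1_{\{d=e=0\}}$$

to $V_{q+d}(n)$. It follows that $V_{q+1}(n)\ge(1-2\delta)n$ and that $V_{q+d}(n)<V_{q+1}(n)$ for $2\le d\le L$. With $\varphi=(n-T_{q-1})/n$, it also follows that

$$\Big|\frac{V_{q+1}(n)-V_q(n)}n-\delta^2(\varphi-\delta)\Big|\le2\delta^5 . \tag{6}$$

For $L<d<N$ we have $M(d)<M(0)$. Since $q$ maximized $V_i(n-1)$, this gives $V_{q+d}(n)<V_q(n)$.

So only $q$ and $q+1$ can be maximizers. By (6), a tie between them requires $\varphi\ge\delta-2\delta^3$. Now $V_{q+1}(n)-V_q(n)$ is an integer polynomial in $\delta$. Its coefficient of $\delta^2$ is the number of plays of $q$ minus the number of plays of $q+1$. All plays of $q+1$ are old, so this coefficient is at least $(\varphi-\delta^5)n>0$. As $\delta$ is transcendental, there is no tie.

By (6), the block continues if $\varphi<\delta-2\delta^3$ and ends if $\varphi>\delta+2\delta^3$. This proves (5). □

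The sets $J_s$ let the clock determine the destinations. Let $K_s(n)$ be the number of stages $l\le n$ with $i(l)\in J_s$.

**Lemma 4** *If $K_t(n)\ge K_s(n)+\delta^2n$ for all $s\ne t$, then at stage $n+1$ player 1 chooses destination $t$ in every state.*

*Proof* Given the optimal number, her payoff in state $s$ with destination $t'$ is, up to a constant, $\beta\mathbf 1_{\{t'=s\}}+e_s$. Here $0\le\beta\le1$ and $e_s=\delta K_s(n)/n$. Put $h_s=\beta\mathbf 1_{\{s=t\}}+e_s$. On the right-hand side of (2), destination $t$ gives $h_s$ plus a constant. It beats every other destination by at least $(1-\delta^4)(\beta+\delta^3)-\beta>0$. So $h$ solves (2), with $t$ as the unique maximizer. □

**Lemma 5** *Let $I_1,\dots,I_k$ be disjoint subsets of $\{1,\dots,n\}$ that cover all but $\xi n$ stages. Suppose that at each stage in $I_s$ player 1 chooses destination $s$ in every state. Then, for large $n$,*

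$$\rho_1(n)\ge1-\frac1{n^3}\sum_s|I_s|\sum_{l\in I_s}l-2\xi-O(\delta),\qquad \rho_2(n)\ge\frac12-O(\delta).$$

*Proof* By Lemma 3, player 2 can obtain $1-2\delta$. Player 1 can obtain $1-O(\delta)$ by using the number $i(n+1)$ and a fixed destination.

Let $l\le n$ be a stage that is not old. Blocks after the block of $l$ contribute nothing to $V_{i(l)}(n)$, since $M(-e)=0$ for $1\le e\le L$. By (5), the block of $l$ ends by stage $(1+2\delta)l$. Hence

$$V_{i(l)}(n)\le l+2\delta n. \tag{7}$$

Old stages form a fraction at most $\delta^5$ of all stages. So player 2's reward, which is $n^{-2}\sum_{l\le n}V_{i(l)}(n)$, is at most $\frac12+O(\delta)$.

The invariant distribution under $f(n)$ satisfies $\mu_s\le|I_s|/n+\xi+\delta^4$. An action chosen at a stage in $I_s$ pays at most $2\delta$ outside state $s$. Therefore

$$\gamma_1(f(n),g(n))\le2\delta+\xi+\frac1{n^2}\sum_s\mu_s\sum_{l\in I_s}V_{i(l)}(n).$$

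Substituting (7) and the bound on $\mu_s$ completes the proof. □

*Proof of Theorem 3(b) and (c)* Lemma 5 gives the statement about player 2. By (5), for all large $q$,

$$\ln(T_q/T_{q-1})=\delta+O(\delta^2),\qquad T_q-T_{q-1}=(1+O(\delta))\,\delta T_q. \tag{8}$$

Below, the constants in $O(\cdot)$ may depend on $k$ and on the chosen numbers $t_s$, but not on $\delta$.

(b) By continuity we can fix $0<t_0<t_1<\dots<t_k=1$ such that $t_0<\varepsilon/4$ and the expression in (1) is less than $w_k+\varepsilon/4$. Put

$$N=3L+1,\qquad d_s=\lceil\delta^{-1}\ln(1/t_{s-1})\rceil,\qquad J_s=\{-d_s\}.$$

For small $\delta$ we have $L>d_1>\dots>d_k>0$.

Let $n=T_q$, where $q$ is a large multiple of $N$. By (8), block $q-d_s$ ends at stage $(t_{s-1}+O(\delta))n$ and has length $(t_{s-1}+O(\delta))\delta n$. All earlier stages counted by $K_s$ are old, so there are at most $\delta^5n$ of them.

For $s<k$, let $I_s$ consist of the stages strictly between blocks $q-d_s$ and $q-d_{s+1}$. Let $I_k$ consist of the stages after block $q-d_k$, up to $n$. Since the $t_s$ increase strictly, for small $\delta$ every $l\in I_s$ satisfies

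$$K_s(l-1)\ge K_{s'}(l-1)+\delta^2n\quad\text{for all }s'\ne s.$$

By Lemma 4 we can apply Lemma 5 with $\xi=t_0+O(\delta)$. This gives

$$\rho_1(n)\ge1-\frac12\sum_s(t_s-t_{s-1})(t_s^2-t_{s-1}^2)-2t_0-O(\delta),$$

which exceeds $1-w_k-\varepsilon$ for small $\delta$.

(c) Put $H=\lceil\delta^{-1/2}\rceil$, let $N>3L$ be a multiple of $kH$, and let $J_s=\{j:j\equiv sH \bmod kH\}$. Then the blocks $H,2H,3H,\dots$ are counted by $K_1,\dots,K_k$ in cyclic order. Let $\ell_r$ be the length of block $rH$. By (8), $\ell_r/\ell_{r-1}=1+\sqrt\delta+O(\delta)$ for large $r$.

Let $l$ lie in the gap between blocks $rH$ and $(r+1)H$, where $r\equiv s \bmod k$ is large. For $s'\neq s$, pair each block before $l$ that is counted by $K_{s'}$ with the next block counted by $K_s$. Since the lengths eventually increase,

$$K_s(l-1)-K_{s'}(l-1)\ \ge\ \ell_r-\ell_{r-1}-\kappa\ \ge\ \tfrac12\delta^{3/2}l-\kappa\ \ge\ \delta^2l .$$

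Here $\kappa$ accounts for finitely many early blocks and does not depend on $l$. By Lemma 4 the destination is $s$ throughout this gap.

Let $I_s$ consist of the stages up to $n$ in these gaps. For large $n$, (8) shows that the blocks $H,2H,\dots$ fill a fraction $O(\sqrt\delta)$ of the stages. It also shows that each gap up to $n$ has length $O(\sqrt\delta\,n)$, and that the lengths of consecutive late gaps have ratio $1+O(\sqrt\delta)$. Hence $|I_s|=(\frac1k+O(\sqrt\delta))n$ and $\xi=O(\sqrt\delta)$. Lemma 5 gives $\rho_1(n)\ge1-\frac1{2k}-O(\sqrt\delta)$ for all large $n$. □

## 4 Concluding remarks

Examples 1 and 2 use transition probabilities of very different sizes, which make rare actions decisive. In Example 1 the frequencies even stay eventually within $O(\theta)$ of $(A,A)$, a pair that pays both players almost 1. With a single controller and state independent transitions, the state-dependent terms $h_s$ in (2) differ by at most 1, and this is what makes Theorem 3(a) possible. The loss beyond $\frac12$ in Example 3 has another source. Typically a past best reply settles in one state, whereas their average keeps moving between states.

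Two questions remain open. First, Theorem 3 determines the worst limit superior of the controller's regret, but only places the worst limit inferior between $1-\frac1{2k}$ and $1-w_k$. For two states these numbers are $0.75$ and $0.7640\ldots$. Second, the number of actions in Example 3 grows as $\varepsilon$ decreases, and we do not know the best bound in this class for a fixed number of actions.
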